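\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\title{Deep Rectifier Networks as Maxima of Shallow Networks:\\ The Size of the Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every deep rectifier network is a maximum of networks with a single hidden layer. We ask how many terms this maximum needs on a bounded domain when the hidden layer may be infinitely wide, as long as its total weight is finite. With two inputs, an absolute constant suffices. With three inputs, the worst case for a function with $N$ linear pieces is $\Theta(\sqrt N)$, attained by nets of constant width and depth $O(\log N)$. With $d$ inputs, the worst case is at least of order $N^{1-1/\lceil d/2\rceil}$. The hard examples are exceptional. For all weights and almost all biases, the number of terms is bounded by a function of $d$ alone, and this function is at least exponential. For almost all nets, a bound in $d$ alone also holds with a finite hidden layer if only the sign has to be reproduced.
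\end{abstract}

\section{Introduction}

Networks with different architectures can be compared by converting them to a common form. An, Boussaid, Bennamoun and Hu \cite{an} proposed as such a form the \emph{max-rectifier net} with one hidden layer, whose output is the maximum of several linear units that read the input and the hidden layer. They measured a deep net by the number of hidden units and the number of output units in this form. In their conversions the second number is exponential in the depth for plain nets (those without skip connections) and doubly exponential for residual nets.

Those are the costs of particular conversions, and they leave two questions open. How many output units are necessary? Can a wider hidden layer take their place? For a convex function of one variable, a maximum of many affine functions collapses to one unit once hidden units are allowed. We therefore make the hidden layer free, and count the output units that remain necessary.

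Our contributions are: {\bf i)} a bound by an absolute constant for all nets with two inputs; {\bf ii)} the exact order $\sqrt N$ for three inputs and $N$ linear pieces, with a lower bound exponential in the depth in every dimension $d\ge3$; and {\bf iii)} bounds for generic nets that do not depend on depth, width or skip connections. The lower bounds apply in particular to finite nets of any width. The upper bounds use an infinitely wide hidden layer, except for the one on classification.

{\bf Notations.} We write $t_+=\max(0,t)$, $[n]=\{1,\dots,n\}$ and $Q=[-1,1]^d$. Smooth means $C^\infty$, and homogeneous means positively homogeneous of degree one. A hyperplane $H$ always comes with an affine function $h$ such that $H=\{h=0\}$. The \emph{chambers} of a finite set of hyperplanes are the closures of the components of their complement. A function has \emph{$N$ pieces} if $\R^d$ is covered by $N$ closed full-dimensional convex polyhedra on each of which it is affine.

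{\bf Organization.} Section 2 reviews earlier work. Section 3 defines the model and proves the upper bounds for two and three inputs. Section 4 proves the worst-case lower bound, and Section 5 treats generic nets. Section 6 compares architectures, and Section 7 concludes.

\section{Related Work}

Exact depth reduction has mostly been studied with a linear output layer. Wang and Sun \cite{ws} wrote every continuous piecewise linear function as a signed sum of maxima of $d+1$ affine functions, from which Arora et al.\ \cite{arora} obtained logarithmic depth. Brunck et al.\ \cite{brunck} and Zimmermann \cite{zim} recently proved that two hidden layers suffice. In these representations the number of units beyond the first layer grows with the function. The depth separations of Telgarsky \cite{telgarsky} and Safran \cite{safran} restrict the width of the first layer, so they do not apply when that layer is free.

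Infinitely wide layers of finite total weight go back to Barron \cite{barron}. E and Wojtowytsch \cite{ew} showed that the resulting functions have one-sided derivatives and that their singularities lie on affine subspaces. McCarty \cite{mccarty} proved that a piecewise linear function on $\R^d$ of this kind is already a finite shallow net. For threshold units, Brightwell, Kenyon and Paugam-Moisy \cite{bkp} studied obstructions to one hidden layer at points where several lines meet. These results concern one shallow net. We are not aware of published bounds of matching order for the number of shallow nets in a maximum.

Several of our tools are borrowed: convexification by extending creases to hyperplanes (see \cite{bgh}), covers by $d+1$ disjoint families \cite{ostrand}, folding maps \cite{telgarsky}, iterated directional derivatives \cite{nesterov}, and Odlyzko's way of counting vectors in a subspace \cite{odlyzko}.

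We use the model of \cite{an} but not its bounds, because Theorem 1 there is incorrect as stated. It asserts that a plain net can be converted without increasing the number of hidden units. The function $-(|x_1|+|x_2|+|x_3|-1)_+$ uses seven hidden units and has concave creases on eight planes. A max-rectifier net with one finite hidden layer is convex on each chamber of that layer, so it needs at least eight. The error is in Lemma 3 of \cite{an}, whose proof treats all coordinates of a vector as having the same sign.

\section{Transformations of Nets with Two or Three Inputs}

Number the $T$ hidden units of a rectifier net so that each reads only earlier ones:
\begin{equation}\label{net}
z_i=w_i\cdot x+\sum_{j<i}w_{ij}(z_j)_++b_i\quad(i\in[T+1]),\qquad f=z_{T+1}.
\end{equation}
This includes plain nets, residual nets and nets with full skip connections. For $s\in\{0,1\}^T$, let $z_i^s$ be the affine function obtained by replacing each $(z_j)_+$ with $s_jz_j^s$. The polyhedra
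\[
R_s=\{x:(2s_i-1)z_i^s(x)\ge0\text{ for all }i\in[T]\}
\]
cover $\R^d$, and $f$ equals $f^s=z^s_{T+1}$ on $R_s$. Thus $f$ has at most $2^T$ pieces.

Call a function \emph{shallow} if it has the form
\begin{equation}\label{shallow}
g(x)=A(x)+\int_{S^d}(w\cdot x+b)_+\,d\mu(w,b),
\end{equation}
where $A$ is affine and $\mu$ is a finite signed measure on the unit sphere of $\R^{d+1}$. It is a \emph{finite shallow net} if $\mu$ has finite support. Define
\[
\rho(f)=\min\{n:\ f=\max(g_1,\dots,g_n)\text{ on }Q\text{ for some shallow }g_1,\dots,g_n\}.
\]
Equivalently, $\rho(f)$ is the least $n$ such that finite max-rectifier nets with one hidden layer and $n$ output units converge uniformly to $f$ on $Q$ while their total weight stays bounded. One direction follows by discretizing the measures, and the other by weak-$*$ compactness.

\begin{thm}\label{main}
Let $f:\R^d\to\R$ have $N$ pieces.
\begin{enumerate}
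\item[i)] If $d\le2$, then $\rho(f)\le72$.
\item[ii)] If $d=3$, then $\rho(f)\le C_0\sqrt N$ for an absolute constant $C_0$.
\end{enumerate}
\end{thm}

Section 4 shows that ii) is sharp. The proof is given in Section 3.3. Section 3.1 reduces the problem to a local one, and Section 3.2 solves the local problem along a line. We have not optimized the constants.

\subsection{Two Patching Tools}

A \emph{cone function} on $\R^c$ is an even homogeneous function that is smooth away from $0$. We use a classical fact \cite[Section 3.5]{schneider}: every cone function equals $\int_{S^{c-1}}|w\cdot y|\,\psi(w)\,dw$ for some continuous $\psi$. Hence a cone function composed with an affine map is shallow. Every smooth function $\sigma$ with compact support is shallow as well, since $|t|\sigma(x/t)$, extended by zero at $t=0$, is a cone function on $\R^{d+1}$.

We also use that $\R^d$ is covered by $d+1$ families, each consisting of pairwise disjoint closed cubes of arbitrarily small side. To see this, take $d+1$ diagonal shifts of a fine grid and delete thin neighbourhoods of the grid hyperplanes. Each coordinate of a point excludes it from at most one family.

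Say that a list of functions $G_1,\dots,G_n$ \emph{fits $f$ at $x$} if, near $x$,
\begin{equation}\label{fit}
f=\max_{j\in J}\,(G_j+\sigma_j)
\end{equation}
for some nonempty $J\subset[n]$ and smooth functions $\sigma_j$. The list may contain repetitions.

\begin{lem}\label{patch}
If $n$ shallow functions fit $f$ at every point of $Q$, then $\rho(f)\le(d+1)n$.
\end{lem}

\begin{proof}
Choose the cubes so small that each cube meeting $Q$ lies in an open set where one representation (\ref{fit}) holds. Fix one of the $d+1$ families and an index $j$. Consider the cubes of that family that meet $Q$ and whose representation uses $j$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on them and is supported in disjoint small neighbourhoods of them. On each neighbourhood let $\sigma$ be the corresponding $\sigma_j$. For $M\ge\max_Q(G_j-f)$, put
\[
g=\chi\,(G_j+\sigma)+(1-\chi)(G_j-M).
\]
Then $g$ is shallow, $g\le f$ on $Q$, and $g=G_j+\sigma_j$ on the chosen cubes. The maximum of these $(d+1)n$ functions is $f$ on $Q$.
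\end{proof}

The second tool does the same on a sphere, where the correction has to be even up to a linear term.

\begin{lem}\label{cone}
Let $u,G_1,\dots,G_n$ be continuous and homogeneous on $\R^c$. Suppose that, as functions on the unit sphere, $G_1,\dots,G_n$ fit $u$ everywhere. Then there are cone functions $\gamma_{jk}$ and linear functions $\lambda_{jk}$ such that
\[
u=\max_{j\in[n],\ k\in[2c(c+1)]}(G_j+\gamma_{jk}+\lambda_{jk}).
\]
\end{lem}

\begin{proof}
The sphere is covered by the $2c$ caps $\{\ell\ge c^{-1/2}\}$ with $\ell(y)=\pm y_i$. Intersect these with $c+1$ families of small cubes. Fix one of the resulting $2c(c+1)$ families and an index $j$. Define $\chi$ and $\sigma$ on the sphere as in Lemma \ref{patch}, with $\chi$ supported in $\{\ell>0\}$. The function
\[
\gamma(y)=\chi(y)\big(\sigma(y)-B\ell(y)\big)+\chi(-y)\big(\sigma(-y)+B\ell(y)\big)-M\big(1-\chi(y)-\chi(-y)\big)
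\]
is smooth and even. Moreover, $\gamma+B\ell$ is a convex combination of
\[
\sigma(y),\qquad \sigma(-y)+2B\ell(y),\qquad B\ell(y)-M .
\]
Each of these is at most $u-G_j$ wherever its coefficient is positive. For the first this is the hypothesis. For the second it holds for large $B$, since $\ell$ is negative on the compact support of $\chi(-\,\cdot)$. For the third it then holds for large $M$. Where $\chi=1$ we have $\gamma+B\ell=\sigma$. Extend $\gamma$ homogeneously and take the maximum over all families and indices.
\end{proof}

\begin{cor}\label{points}
Let $f$ have finitely many pieces. Let each of $G_1,\dots,G_n$ be a finite sum of cone functions composed with affine maps. If they fit $f$ at all but finitely many points of $\R^d$, then $\rho(f)\le2d(d+1)^2n$.
\end{cor}

\begin{proof}
Let $x_0$ be an exceptional point. For small $y$ we have $f(x_0+y)=f(x_0)+u(y)$ with $u$ homogeneous. Also $G_j(x_0+y)$ is a homogeneous function $G_j^{x_0}(y)$ plus a smooth one, where $G_j^{x_0}$ collects the terms whose affine map vanishes at $x_0$. Restricting (\ref{fit}) to a small sphere about $x_0$ verifies the hypothesis of Lemma \ref{cone} for $u$ and the $G_j^{x_0}$. Let $\gamma^{x_0}_{jk}$ be the resulting cone functions.

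The function $\gamma_{jk}^{x_0}(x-x_0)$ is smooth except at $x_0$. Therefore the $2d(d+1)n$ functions $G_j(x)+\sum_{x_0}\gamma^{x_0}_{jk}(x-x_0)$ fit $f$ everywhere. Apply Lemma \ref{patch}.
\end{proof}

\subsection{Reduction Along a Line}

Let two or more lines through the origin cut $\R^2$ into sectors. Call a function \emph{sectorial} if it is continuous and linear on each sector. Its values at the unit vectors of the bounding rays can be prescribed freely. An inequality between sectorial functions holds if it holds on these rays.

Given sectorial functions $u_1,\dots,u_R$, form an array whose rows are the indices $i\in[R]$ and whose columns are the sectors. A \emph{rectangle} is the product of an interval of rows and a cyclic interval of sectors.

\begin{lem}\label{line}
Suppose that the array is covered by $N$ rectangles, on each of which all the $u_i$ involved agree with one linear function. Then there are $n\le13\sqrt N$ sectorial functions $\varphi_1,\dots,\varphi_n$ such that, for every $i$,
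\[
u_i=\max_{j\in J_i}\,(\varphi_j+\lambda_{ij})
\]
for some $J_i\subset[n]$ and linear functions $\lambda_{ij}$.
\end{lem}

\begin{proof}
Each rectangle has at most two \emph{row ends}, located between consecutive rows, and at most two \emph{ray ends}. Put $k=\lceil\sqrt N\rceil$. Sort the row ends, with multiplicity, and cut at every $\lceil2N/k\rceil$-th one. This divides the rows into at most $k+1$ \emph{blocks}, each with at most $2N/k$ row ends strictly inside it.

Cut the circle at the four rays of two of the lines. Starting from one of these rays, cut it further by the same rule. This gives at most $k+4$ \emph{arcs}, each of angle less than $\pi$ and with at most $2N/k$ ray ends strictly inside it.

Intersect each rectangle with each product of a block and an arc, and call the connected components \emph{tiles}. A tile is \emph{tall} if it contains all rows of its block, and \emph{wide} if it contains all sectors of its arc. The others are \emph{corner tiles}.

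A corner tile is bounded by a row end of its rectangle strictly inside its block, and by a ray end strictly inside its arc. This pair of ends determines the tile, and each end belongs to at most two such pairs. Hence each block and each arc has at most $4N/k$ corner tiles. Regard them as the edges of a bipartite multigraph between blocks and arcs. By K\H{o}nig's edge colouring theorem, they split into at most $4N/k$ classes, each with at most one tile per block and per arc.

Add one class for the tall tiles of each block and one for the wide tiles of each arc. The number of classes is at most $2k+5+4N/k\le13\sqrt N$. For each class we now construct a function $\varphi$ with the following property. For every row $i$ occurring in the class, some linear $\lambda$ gives $\varphi+\lambda\le u_i$, with equality on the entries of row $i$ covered by the class. This will prove the lemma.

For the tall tiles of a block, let $\varphi$ take on each ray the minimum of the $u_i$ over the block, and let $\lambda=0$. On the sectors of a tall tile all these $u_i$ coincide, so equality holds there.

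For any other class, inscribe a polygon in the unit circle, with vertices at the ends of all arcs and at the angular ends of the tiles in the class. It contains $0$ in its interior. Let $\pi_0$ be its gauge, the homogeneous function equal to $1$ on its boundary, and put $\varphi=-M\pi_0$. The entries covered in row $i$ form the cone $\Theta$ over a single edge of the polygon. On $\Theta$ we have $\pi_0=\ell$ and $u_i=\ell'$ for linear functions $\ell,\ell'$. The sectorial function $\pi_0-\ell$ vanishes on $\Theta$ and is positive outside it. So, for $M$ large enough for all rows,
\[
\varphi+M\ell+\ell'=\ell'-M(\pi_0-\ell)\le u_i ,
\]
with equality on $\Theta$.
\end{proof}

\subsection{Proof of Theorem 1}

Let $\cH$ be the set of facet hyperplanes of the pieces. Every chamber of $\cH$ lies in a piece. Put
\begin{equation}\label{G0}
G_0=-C\sum_{H\in\cH}|h| .
\end{equation}
For large $C$, the function $f-G_0$ is convex across every facet, hence convex. Near any point it is the maximum of its affine parts on the chambers containing that point. Thus $n$ copies of $G_0$ fit $f$ at every point lying in at most $n$ chambers.

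If $d\le2$, all but finitely many points lie in at most two chambers. Corollary \ref{points} gives $\rho(f)\le72$.

Let $d=3$, and let $V$ be a line in which two planes of $\cH$ meet. Use coordinates $(v,y_V)\in\R\times\R^2$ with $V=\{y_V=0\}$. The planes containing $V$ cut $\R^2$ into sectors. The other planes cut $V$ at finitely many \emph{vertices} into open intervals, which will be the rows. Near a point of row $i$,
\[
f=A_i(v)+u_i(y_V)
\]
with $A_i$ affine and $u_i$ sectorial.

Each pair of a row and a sector determines a chamber. The pairs whose chamber lies in a given piece form a rectangle, if there are any. Indeed, the facet inequalities whose planes contain $V$ restrict only the sector, to a convex cone. The remaining ones restrict only the row, to an interval. On this rectangle the $u_i$ agree with one linear function. Lemma \ref{line} therefore gives functions $\varphi_{V,j}$ for $j\in[n]$, where $n=\lfloor13\sqrt N\rfloor$ after padding.

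Let $G_0^V$ be the part of (\ref{G0}) coming from the planes that contain $V$. Increase $C$ until every $\varphi_{V,j}-G_0^V$ is convex. Then two copies of $G_0^V$ fit $\varphi_{V,j}$ on the unit circle, and Lemma \ref{cone} gives
\[
\varphi_{V,j}=\max_{k\in[24]}\,(G_0^V+\gamma_{V,j,k}+\lambda_{V,j,k}).
\]
Now combine all the lines:
\[
G_{j,k}=G_0+\sum_V\gamma_{V,j,k}(y_V)\qquad(j\in[n],\ k\in[24]).
\]
A point of $V$ that is not a vertex lies on no other line, and only on planes containing $V$. Near it, $G_{j,k}$ equals $G_0^V+\gamma_{V,j,k}$ plus a smooth function, so the list fits $f$ there. A point on none of the lines lies in at most two chambers, and each $G_{j,k}-G_0$ is smooth near it, so the list fits there too. Only the vertices remain. Corollary \ref{points} gives $\rho(f)\le96\cdot24\cdot13\sqrt N$. \qed

\section{Plain Nets That Need Many Output Units}

Along a line, the creases of a shallow function stay the same and only its linear part can change. A deep net can change its creases exponentially many times. The next theorem exploits this along a chain of subspaces.

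\begin{thm}\label{lower}
Let $d\ge3$, $p=\lceil d/2\rceil$, $m\ge1$ and $K=2^m$. There is a plain net of width $O(d)$ and depth $O(dm)$ whose function $f$ has at most $5pK^p$ pieces and satisfies
\[
\rho(f)\ge K^{p-1}/p .
\]
Consequently the largest value of $\rho$ among functions with $N$ pieces is $\Omega_d(N^{1-1/\lceil d/2\rceil})$. For $d=3$ it is $\Theta(\sqrt N)$.
\end{thm}

\begin{proof}
\emph{The net.} Name the inputs $v_0,(r_1,v_1),\dots,(r_{p-1},v_{p-1})$, ignoring one input if $d$ is even. Put $r_0=1$ and $r=r_{p-1}$. For $0\le k<p$ and $0\le i<m$, define
\[
q_{k,0}=v_k,\qquad q_{k,i+1}=2|q_{k,i}|-r_k,\qquad \beta_k=r_k/2-|q_{k,m}| .
\]
Fix a transcendental $\omega\in(0,1)$. Start from $y_0=r/(4K)$ and, for $j=km+i$, put
\[
y_{j+1}=y_j-(1-\omega^{2^j})\big((q_{k,i})_+-(q_{k,i}-y_j)_+\big).
\]
Finally, let
\[
f=\big(\min(y_{pm},\ \beta_0,\dots,\beta_{p-1},\ r_0-r,\dots,r_{p-2}-r)\big)_+ .
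\]
Each $j$ takes one layer, the minimum takes $O(d)$ more, and values are carried forward by $t=t_+-(-t)_+$. This gives the stated width and depth.

Let $\tau(\theta)=2|\theta|-1$. The iterate $\tau^m$ maps each of $K$ equal subintervals of $[-1,1]$ affinely onto $[-1,1]$. The signs of $\theta,\tau(\theta),\dots,\tau^{m-1}(\theta)$ label these intervals bijectively. If $|\tau^m(\theta)|<1/2$, then $|\theta|<1$, and $|\tau^i(\theta)|>1/(2K)$ for $i<m$, because $\tau^{m-i}$ is $K$-Lipschitz and maps $0$ to $\pm1$.

Let $U$ be the set where all $\beta_k>0$ and $r_k>r$ for $k<p-1$. Outside $U$ we have $f=0$. On $U$ we have $r_k>0$ and $q_{k,i}=r_k\tau^i(v_k/r_k)$. By induction $0<y_j\le y_0<|q_{k,i}|$, and step $j$ multiplies $y_j$ by $\omega^{2^j}$ if $q_{k,i}>0$ and leaves it unchanged otherwise. Thus $U$ has $K^p$ convex components, on which
\begin{equation}\label{slope}
y_{pm}=\omega^{\iota}\,r/(4K)
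\end{equation}
with a different integer $\iota$ for each component. On a component, $f$ is a minimum of $3p$ affine functions. The complement of $U$ is covered by $p(K+3)$ convex polyhedra. So $f$ has at most $5pK^p$ pieces.

\emph{Derivatives.} Write $g[x](e)=\lim_{t\downarrow0}(g(x+te)-g(x))/t$. If $g$ is shallow, dominated convergence gives
\begin{equation}\label{der}
g[x](e)=(\text{a linear function of }e)+\int_{\{w\cdot x+b=0\}}(w\cdot e)_+\,d\mu ,
\end{equation}
so $g[x]$ is shallow too. If $f=\max_jg_j$ near $x$, then $f[x]$ is the maximum of the $g_j[x]$ over those $j$ with $g_j(x)=f(x)$.

Given $\theta=(\theta_0,\dots,\theta_{p-1})\in(-1,1)^p$, let $x$ have $v_0=\theta_0$ and all other coordinates zero. For $1\le k<p$, let $e_k$ have $(r_k,v_k)=(1,\theta_k)$ and all other coordinates zero. Let $e_p$ be the unit vector of the coordinate $r$. Define
\[
Dg(\theta)=g[x][e_1]\cdots[e_{p-1}](e_p).
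\]
Suppose that $f=\max(g_1,\dots,g_n)$ on $Q$ with all $g_j$ shallow. Then, for every $\theta$, we have $Df(\theta)=Dg_j(\theta)$ for some $j$.

For $g$ as in (\ref{shallow}), $Dg(\theta)$ is a constant plus the integral of $w\cdot e_p$ over those $(w,b)$ for which the first nonzero entry of
\[
(w\cdot x+b,\ w\cdot e_1,\ \dots,\ w\cdot e_p)
\]
is positive. The first $p$ entries have the form $h_0(\theta_0),\dots,h_{p-1}(\theta_{p-1})$, where each $h_k$ is an affine function of one variable determined by $(w,b)$. If every $h_k$ vanishes identically, then $w\cdot e_p=0$. Otherwise let $k$ be the first index with $h_k\not\equiv0$. Provided that $h_k(\theta_k)\ne0$, the contribution of $(w,b)$ depends on $\theta_k$ alone.

For fixed $k$, the sets $\{(w,b):h_k\not\equiv0,\ h_k(t)=0\}$ are disjoint for different $t$. So, for all but countably many $t$, they are null for the measures of all the $g_j$. Avoiding these exceptions, choose a set $S$ with one point $t$ in each of the $K$ intervals and $|\tau^m(t)|<1/4$. On $S^p$ we then have
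\begin{equation}\label{additive}
Dg_j(\theta)=\psi_{j,0}(\theta_0)+\dots+\psi_{j,p-1}(\theta_{p-1})
\end{equation}
for some functions $\psi_{j,k}$.

\emph{Counting.} Let $\theta\in S^p$. At the points $x+\sum_k\varepsilon_ke_k$ with $1\gg\varepsilon_1\gg\dots\gg\varepsilon_p>0$, we have $\beta_k>r_k/4$ and the minimum defining $f$ is $y_{pm}$. As $f$ is piecewise linear, $Df(\theta)$ is the coefficient of $\varepsilon_p$ in its value there. By (\ref{slope}), $Df(\theta)=\omega^{\iota(\theta)}/(4K)$. These $K^p$ numbers are linearly independent over $\mathbb Q$.

Attach to $\theta$ the vector in $\{0,1\}^{pK}$ that marks the pairs $(k,\theta_k)$. By (\ref{additive}), $Dg_j(\theta)$ is a linear function of this vector. Any $pK+1$ such vectors satisfy a nontrivial rational linear relation, so $Dg_j$ agrees with $Df$ on at most $pK$ points of $S^p$. Hence $n\ge K^p/(pK)$.
\end{proof}

Only finitely many polynomial relations have to be avoided, so all but finitely many $\omega\in(0,1)$ work as well.

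\section{Transformations of Generic Nets}

The nets of Section 4 have many crease hyperplanes through a common line. Perturbing the biases destroys such coincidences, and the dependence on depth then disappears.

\begin{thm}\label{generic}
Consider nets of the form (\ref{net}).
\begin{enumerate}
\item[i)] For all weights, and all bias vectors outside finitely many hyperplanes,
\[
\rho(f)\le(d+1)2^{d^2}.
\]
\item[ii)] Fix all weights except the output weights $w_{T+1,j}$. For almost all output weights and biases, there is a maximum of at most $1+d\,2^{d^2+d}$ \emph{finite} shallow nets that has the same sign as $f$ at every point of $Q$.
\item[iii)] If $d\ge3t+2$, then $\rho(f)\ge(6/5)^t$ on a nonempty open set of parameters of the net with hidden layers of widths $3t$ and $1$ and full skip connections.
\end{enumerate}
\end{thm}

\subsection{Two Further Lemmas}

Let $W$ have rows $w_1,\dots,w_{T+1}$. Solving the triangular system for the $z_i^s$ gives $z_i^s(x)=\delta\cdot(Wx+b)$, where the vector $\delta=\delta(i,s)$ satisfies
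\begin{equation}\label{back}
\delta_j=0\ \ (j>i),\qquad\delta_i=1,\qquad\delta_j=s_j\sum_{k>j}\delta_kw_{kj}\ \ (j<i).
\end{equation}
Let $E$ be the set of these vectors. It does not depend on $b$.

\begin{lem}\label{few}
For $b$ outside finitely many hyperplanes and for every $x$, fewer than $2^d$ vectors $\delta\in E$ satisfy $\delta\cdot(Wx+b)=0$.
\end{lem}

\begin{proof}
Any $d+1$ independent vectors of $E$ have a nonzero linear combination $\delta'$ orthogonal to the columns of $W$. A common zero $x$ forces $\delta'\cdot b=0$. Exclude one such hyperplane for each choice of the vectors. Then the vectors vanishing at any given $x$ span a space of dimension at most $d$.

Read a vector of $E\cup\{0\}$ in this space from its last coordinate to its first. At all but $d$ fixed positions, the coordinate is determined by those already read. At the remaining positions (\ref{back}) leaves at most two values. These are $0$ and $1$ if only zeros have been read, and otherwise $0$ and $\sum_{k>j}\delta_kw_{kj}$. So there are at most $2^d$ such vectors, including $0$.
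\end{proof}

The next lemma is a finite substitute for Lemma \ref{patch}, for sets that lie in hyperplanes.

\begin{lem}\label{finite}
Let $K_i\subset H_i\cap Q$ be finitely many nonempty compact sets, where the $H_i$ are hyperplanes and $K_j\cap H_i=\emptyset$ for $j\ne i$. Suppose that every point of $Q\setminus K_i$ lies on a hyperplane missing $K_i$. Let $G$ be a finite shallow net and let $A_i$ be affine functions with $G+A_i\le f$ near $K_i$. Then some finite shallow net $g$ satisfies $g\le f$ on $Q$, and $g=G+A_i$ near $K_i$ in $Q$ for every $i$.
\end{lem}

\begin{proof}
Choose $M$ so that $G-M\le f$ and $P_i=A_i+M>0$ on $Q$. Choose a bounded open set $O_i\supset K_i$ on which $G+A_i\le f$ and whose closure misses the other $H_j$.

Every $x\in(H_i\cap Q)\setminus O_i$ lies on a hyperplane missing all the $K_j$. Indeed, take an affine $\ell$ that vanishes at $x$ and nowhere on $K_i$, and use $h_i+t\ell$ for small $t\ne0$. Place a narrow tent function along this hyperplane. By compactness, a finite sum of such tents gives a finite shallow net $\zeta\ge0$ that vanishes near all the $K_j$ and exceeds $1$ on every $(H_i\cap Q)\setminus O_i$.

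Put $\kappa_i(t)=t_+-(t-P_i)_+$, choose $B>1+\max_i\max_QP_i$, and define the finite shallow net
\[
\chi_i=\kappa_i(h_i/\varepsilon+B)-\kappa_i(h_i/\varepsilon-B).
\]
On $Q$ it lies between $0$ and $P_i$. It equals $P_i$ where $|h_i|\le\varepsilon$ and vanishes where $|h_i|\ge2B\varepsilon$. For small $\varepsilon$, its support in $Q$ lies in $O_i\cup\{\zeta>1\}$ and misses the other $O_j$.

Let $g=G-M+\sum_i\chi_i-M'\zeta$ with $M'=\sum_i\max_QP_i$. If $\zeta>1$ or all $\chi_i$ vanish, then $g\le G-M\le f$. Any other point of $Q$ lies in some $O_i$, where $g\le G+A_i\le f$. Near $K_i$ we have $g=G+A_i$.
\end{proof}

\subsection{Proof of Theorem \ref{generic}}

\emph{Part i).} Let $\cH$ consist of the zero sets of the nonconstant $z_i^s$ with $i\in[T]$. Each chamber lies in some $R_s$, so $f-G_0$ is convex for $G_0$ as in (\ref{G0}) with $C$ large. By Lemma \ref{few}, fewer than $2^d$ of these hyperplanes pass through any point. The point therefore lies in at most $\sum_{i\le d}\binom{2^d-1}{i}\le2^{d^2}$ chambers. Thus $2^{d^2}$ copies of $G_0$ fit $f$ everywhere, and Lemma \ref{patch} applies.

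\medskip
\emph{Part ii).} In (\ref{back}) with $i=T+1$, the sum equals $w_{T+1,j}$ plus terms not involving $w_{T+1,j}$. So, for almost all output weights, the support of $\delta(T+1,s)$ determines $s$. By Lemma \ref{few}, for almost all $b$ there are fewer than $2^d$ patterns $s$ with $f^s(x)=0$ at any given $x$. We may also assume that no $f^s$ vanishes identically.

For a finite family $\cV$ of affine subspaces of dimension $k<d$, let $Z(\cV)$ be the union of the sets $V\cap R_s\cap Q$ over the pairs with $V\in\cV$ and $f^s\equiv0$ on $V$. We claim that there are at most $(k+1)2^{d^2+d}$ finite shallow nets, each at most $f$ on $Q$, whose maximum equals $f$ near $Z(\cV)$ in $Q$. We use induction on $k$, starting from the empty family at $k=-1$.

For each $V\in\cV$ choose a hyperplane $H_V\supset V$ containing no other member of $\cV$. Let $\cH'$ be $\cH$ together with these hyperplanes. Apply the claim to the nonempty intersections $V\cap H$ with $H\in\cH'$ and $V\not\subset H$. It gives equality on a relatively open set $O\subset Q$. By compactness, for small $\eta>0$ the set $Z(\cV)\setminus O$ is covered by the sets
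\[
K_{V,s}=\{x\in V\cap R_s\cap Q:\ |h(x)|\ge2\eta\text{ for all }H\in\cH'\text{ with }V\not\subset H\},
\]
where $f^s\equiv0$ on $V$. Put $G=-C\sum_{H\in\cH}\min(|h|,\eta)$. Near $K_{V,s}$ only the terms with $H\supset V$ are nonconstant, and $f-G$ is locally convex.

A \emph{task} at $V$ is a pair $(s,\Delta)$ as follows. The function $f^s$ vanishes on $V$, and $\Delta$ is a chamber of $\{H\in\cH:H\supset V\}$ that satisfies those inequalities of $R_s$ whose hyperplanes contain $V$. There are at most $2^{d^2+d}$ tasks at $V$. Near each point of $K_{V,s}$, the chamber $\Delta$ lies in $R_s$, so on $\Delta$ the function $f-G$ equals an affine function $A$ independent of the point. Convexity gives $G+A\le f$ near $K_{V,s}$.

Number the tasks at each $V$. For each $j$, apply Lemma \ref{finite} to the nonempty sets $K_{V,s}\subset H_V$ of the $j$-th tasks. Its hypotheses hold: each of these sets misses the other $H_{V'}$, and is obtained from $Q$ by deleting open half-spaces and slabs.

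It remains to check that the resulting nets attain $f$ on a whole neighbourhood of each $x\in K_{V,s}$ in $Q$. Any chamber $\Delta$ of $\{H\in\cH:H\supset V\}$ coincides near $x$ with a chamber of $\cH$, which lies in some $R_{s'}$. Near $x$ we have $V\subset R_s\cap R_{s'}$, so $f^{s'}\equiv0$ on $V$. Hence $(s',\Delta)$ is a task with $x\in K_{V,s'}$. This proves the claim.

Take $\cV$ to be the hyperplanes among the sets $\{f^s=0\}$. Then $Z(\cV)$ is the zero set of $f$ in $Q$. Outside the neighbourhood given by the claim, $|f|\ge\varepsilon$ for some $\varepsilon>0$. Finite shallow nets are dense in $C(Q)$, so one more net $g$ with $f-\varepsilon<g\le f$ gives the correct sign there.

\medskip
\emph{Part iii).} Let $y_1,\dots,y_{3t}$ be the first-layer preactivations. If the last hidden unit has a negative output weight, then $f$ equals
\[
f_t(y,\xi)=\text{the smaller coordinate of }\ \xi+\sum_{i=1}^{3t}|y_i|\,\nu_i ,
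\]
where $\xi\in\R^2$ is affine in $x$ and $\nu_i\in\R^2$. We require that $x\mapsto(y,\xi)$ be onto and vanish at an interior point of $Q$. We also require that each $\nu_i$ have a negative coordinate, and that each triangle $\nu_{3k-2}\nu_{3k-1}\nu_{3k}$ contain $0$ in its interior. These conditions are open, and they can be met with the triples $(2,-1),(-1,2),(-1,-1)$.

Differentiate a representation of $f$ at that interior point, and restrict to a subspace on which $(y,\xi)$ are coordinates. This writes $f_t$ as a maximum of $n\le\rho(f)$ functions $g$ of the form (\ref{der}). For each of them, $g(e)-g(-e)$ is linear in $e$.

Consider the six vectors $e$ with $y_i=\pm1$, $\xi=-\nu_i$ and all other coordinates zero, where $i$ lies in the last triple. They satisfy $f_t(e)=0>f_t(-e)$, so $g(e)=0$ implies $g(e)-g(-e)>0$. A positive combination of the six vectors is zero. Hence each $g$ vanishes on at most five of them, and at one of the six at most $5n/6$ of the functions vanish. Differentiate there and set the last three coordinates of $y$ to zero. This writes $f_{t-1}$ as a maximum of at most $5n/6$ functions of the same form. By induction, $n\ge(6/5)^t$. \qed

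\section{Comparisons of Plain Nets and Nets with Skip Connections}

Let $P=\bigcap_i\{h_i\le0\}$ be a piece on which $f=A$. For large $M$, the finite shallow net $A-M\sum_i(h_i)_+$ is at most $f$ and equals it on $P$. This is because $f$ is Lipschitz and $\sum_i(h_i)_+$ is at least a constant times the distance to $P$. Hence $N\le2^T$ output units always suffice, even with a finite hidden layer.

Combining this with the preceding sections gives the following bounds on the largest value of $\rho$ over nets with $T$ hidden units. Here $d$ is fixed and $T$ is large.

\begin{center}
\begin{tabular}{lcc}
 & lower bound & upper bound\\ \hline
$d\le2$ & $1$ & $72$\\
$d=3$ & $2^{\Omega(T)}$ & $O(2^{T/2})$\\
$d\ge4$ & $2^{\Omega(T)}$ & $2^T$\\
generic biases & $1$ & $(d+1)2^{d^2}$
\end{tabular}
\end{center}

The lower bounds hold for plain nets, and the upper bounds allow all skip connections. In particular, the doubly exponential output layers obtained for residual nets in \cite{an} are never necessary. Skip connections can change the worst case only by a constant factor in the exponent.

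\section{Conclusion}

An unlimited hidden layer replaces all but a constant number of output units when there are two inputs. With three inputs it reduces $N$ units to order $\sqrt N$ and, in the worst case, no further. For generic nets the number needed is bounded in terms of the input dimension alone.

Three questions remain open. We do not know the worst-case exponent for $d\ge4$, or where between $2^{\Omega(d)}$ and $2^{O(d^2)}$ the generic bound lies. We also do not know whether Theorem \ref{main} and Theorem \ref{generic} i) hold with a finite hidden layer.

\begin{thebibliography}{99}
\small
\bibitem{an} S. An, F. Boussaid, M. Bennamoun and J. Hu. From deep to shallow: Transformations of deep rectifier networks. arXiv:1703.10355, 2017.
\bibitem{arora} R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
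\bibitem{bgh} M.-C. Brandenburg, M. Grillo and C. Hertrich. Decomposition polyhedra of piecewise linear functions. \emph{ICLR}, 2025.
\bibitem{bkp} G. Brightwell, C. Kenyon and H. Paugam-Moisy. Multilayer neural networks: One or two hidden layers? \emph{NIPS}, 1996.
\bibitem{brunck} F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
\bibitem{ew} W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. \emph{Calc. Var. Partial Differential Equations} 61, 2022.
\bibitem{mccarty} S. McCarty. Piecewise linear functions representable with infinite width shallow ReLU neural networks. \emph{Proc. Amer. Math. Soc. Ser. B} 10, 2023.
\bibitem{nesterov} Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. \emph{Math. Program.} 104, 2005.
\bibitem{odlyzko} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 1988.
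\bibitem{ostrand} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71, 1965.
\bibitem{safran} I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{ws} S. Wang and X. Sun. Generalization of hinging hyperplanes. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{zim} J. P. Zimmermann. Two hidden layer suffice: The caterpillar net. arXiv:2610.26795, 2026.
\end{thebibliography}

\end{document}
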